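# Statistical and Low-Degree Thresholds for Kernel Clustering of Many Gaussian Classes with Random Covariances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ samples from $k\to\infty$ equiprobable centered Gaussian classes. Their covariances are independent uniform rotations of one bounded spectrum with mean $1$ and variance $v>0$. The dimension is arbitrary, provided it exceeds every power of $\log k$. Two such classes are known to be separable without a phase transition. We show that many classes produce two transitions, neither of which depends on the dimension.

Consistent clustering becomes possible at $n=4k\log k/(v-\log(1+v))$. For estimators that are sums of arbitrary functions of at most $c\log k$ samples, the threshold is $n=k^{\gamma^*+o(1)}$ with $\gamma^*=\min\{2,1+1/v\}$. Below it, none of them predicts whether two samples share a class with asymptotically smaller mean square error than a constant. Above it, thresholding the product of two inner product kernel matrices recovers every class in polynomial time. Polynomials of degree $c\log k$ in the data fail below the exponent $2$ for every $v$, so a non-polynomial kernel gains a power of $k$ when $v>1$. For noiseless random subspaces of relative dimension $\varrho\in(0,1)$, the second threshold is $n^{\min\{1/2,\varrho\}+o(1)}$ points per subspace.

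***Index Terms***— Kernel clustering, random covariances, subspace clustering, low-degree estimation, phase transitions.

## I. INTRODUCTION

Kernel methods can separate Gaussian classes that differ only in their covariances [1], [2]. Tiomoko Ali, Kammoun and Couillet [3] examined two classes with equal means and independent, identically distributed, rotation invariant covariances, with a sample size $n$ proportional to the dimension $p$. They found that the usual spectral phase transition is absent: a suitable inner product kernel always produces an informative eigenvector. This raises two questions. How many such classes can be told apart? And is a kernel of inner products then as good as more elaborate statistics?

The closest results for many classes concern subspace clustering, where the covariances are random projectors of rank $r$. With $m$ points per subspace, sparse subspace clustering makes no false connection if $r/p<c_0\log(m/r)/\log n$ for a small constant $c_0$ [4]. A greedy method has a guarantee of similar logarithmic form [5], and thresholded inner products are analyzed in [6]. These conditions are sufficient ones. We know of no matching computational lower bound for them. Arbitrary well separated centered mixtures can be clustered in time polynomial in $p$, but with a cost that grows very fast with the number $k$ of classes [7].

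Lower bounds against low-degree polynomials are available for many classes that differ in their means [8], [9], and for block models with many communities [10], [11]. Our model resembles a weighted block model, since inner products have a larger variance within classes than across them. The resemblance does not give a reduction. The entries of a Gaussian Gram matrix are jointly close to independent only when $p\gg n^3$ [12], whereas $p$ may here be $n^{o(1)}$.

This article answers both questions for every bounded spectrum. We find the statistical threshold with its constant. We also find the exact sample size exponent for sums of arbitrary functions of logarithmically many samples, a class of estimators related to those of [13], [14], and we show that inner product kernels attain it. The exponent changes form when the variance of the spectrum crosses $1$. Its second branch is the counterpart of the log-density threshold for dense subgraphs [15] and of the transition found in [10], [11].

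Following [16], [17], the lower bound controls the norm of an estimator by expanding it in the noise, given the latent variables. The difficulty is that the noise here depends on the latent covariances, and that the relevant likelihood ratios need not be square integrable. We address it by resampling points within their class and by working with $L^q$ norms for $q<2$.

*Notation:* Vectors and matrices are in boldface. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$, and $g$ is a standard normal variable. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

## II. MODEL AND MAIN RESULTS

Let $\mathbf C_a=\mathbf O_a\boldsymbol\Lambda\mathbf O_a^{\mathsf T}$ for $a=1,\dots,k$, where the $\mathbf O_a$ are independent Haar orthogonal matrices and $\boldsymbol\Lambda\in\mathbb R^{p\times p}$ is deterministic and diagonal. The labels $a_1,\dots,a_n$ are independent and uniform on $\{1,\dots,k\}$. Given the labels and covariances, the observations $\mathbf x_i\sim\mathcal N(0,\mathbf C_{a_i})$ are independent.

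**Assumption 1** (Growth rate). *As $k\to\infty$, $\log p/\log\log k\to\infty$.*

**Assumption 2** (On the spectrum). *We have $0\preceq\boldsymbol\Lambda\preceq C\mathbf I_p$ and $\operatorname{tr}\boldsymbol\Lambda=p$. The variance $v=\frac1p\operatorname{tr}(\boldsymbol\Lambda-\mathbf I_p)^2$ converges to a positive limit.*

Assumption 1 includes the regime $n\asymp p$ of [3], and Assumption 2 allows singular covariances. Estimators may use $k$ and $\boldsymbol\Lambda$. Define, at the limiting value of $v$,
$$\alpha^*=\frac{4}{v-\log(1+v)},\qquad \gamma^*=\min\Big\{2,\,1+\frac1v\Big\}.$$

The *accuracy* of a partition of the sample is the largest fraction of points correctly assigned under a one-to-one matching of its groups with classes.

**Theorem 1** (Statistical threshold). *Let Assumptions 1 and 2 hold and $n=\lfloor\alpha k\log k\rfloor$, with $\alpha>0$ fixed. If $\alpha>\alpha^*$, some estimator has accuracy tending to $1$ in probability. If $\alpha<\alpha^*$, every estimator has accuracy at most $\alpha/\alpha^*+o(1)$ with probability tending to $1$.*

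The estimator in Theorem 1 searches over all subsets of about $\alpha\log k$ points. To describe what can be done with smaller subsets, let $\mathcal V_D$ be the space of sums of square integrable functions that each depend on at most $D$ of the vectors $\mathbf x_i$. No smoothness is required. The space contains all polynomials of degree $D$ in the data. It also contains the entries of any product of fewer than $D$ kernel matrices with bounded kernels, and hence the iterates of the power method. With $Y=1\{a_1=a_2\}$, set
$$\mathrm{MMSE}_D=\inf_{F\in\mathcal V_D}\mathbb E(F-Y)^2 .$$
The best constant estimator has error $(1-1/k)/k$.

Now let $n=\lfloor k^\gamma\rfloor$. Put $t=1$ if $\gamma>2$ and $t=\sqrt{2\log n}$ otherwise, and let
$$J=\Big\lceil\frac{8\log n}{\log p}\Big\rceil,\qquad \pi_0=\mathbb P(|g|>t),\qquad \pi_1=\mathbb P(\sqrt{1+v}\,|g|>t).$$
We use the two kernel functions
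$$f_1(u)=1\{|u|>t\}-\pi_0,\qquad f_2(u)=\mathrm{He}_{2J}(u)\,1\{|u|\le\log^2k\}.$$
Let $\mathbf K_1,\mathbf K_2$ have zero diagonal and off-diagonal entries $f_1(\mathbf x_i^{\mathsf T}\mathbf x_l/\sqrt p)$ and $f_2(\mathbf x_i^{\mathsf T}\mathbf x_l/\sqrt p)$. Finally, set
$$\mathbf M=\mathbf K_1\mathbf K_2,\qquad \chi=(2J-1)!!\,v^J,\qquad \mu=\frac nk\,\chi\,(\pi_1-\pi_0).$$

**Theorem 2** (Kernel clustering). *Let Assumptions 1 and 2 hold and $n=\lfloor k^\gamma\rfloor$, with $\gamma>\gamma^*$ fixed. With probability tending to $1$, for all $i\ne l$,*
$$M_{il}>\mu/2\iff a_i=a_l .$$
*Moreover, $\mathrm{MMSE}_D=o(1/k)$ for some $D=o(\log k)$.*

This is a weighted count of common neighbors, computable in $O(n^2p+n^3)$ operations. The next result shows that its exponent cannot be improved within $\mathcal V_D$.

**Theorem 3** (Lower bound). *Let Assumptions 1 and 2 hold and $n=\lfloor k^\gamma\rfloor$, with $\gamma\geq1$ fixed.*

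1) *If $\gamma<\gamma^*$, there is $c>0$ such that, for large $k$ and all $D\le c\log k$,*
$$\mathrm{MMSE}_D\ge(1-k^{-c})/k .$$

2) *If $\gamma<2$, then for any $v$ the same conclusion holds with the infimum restricted to polynomials of total degree at most $D$ in the data.*

Both exponents can be read from one function. Set $s=1+v$. The normalized inner product of two samples is approximately $\mathcal N(0,s)$ within a class and $\mathcal N(0,1)$ across classes. The ratio of these densities is
$$\ell(u)=s^{-1/2}\exp\Big(\frac{vu^2}{2s}\Big).$$
Its $q$-th moment under $\mathcal N(0,1)$ is finite exactly when $q<1+1/v$. The proof shows that local estimators fail when $n$ is polynomially smaller than $k^q$ for such a $q\le2$. For $v<1$ the information comes from typical inner products. For $v>1$ it comes from the largest ones, which polynomials of small degree cannot isolate.

## III. SPECIAL CASE

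Let $\boldsymbol\Pi_r$ be a coordinate projector of rank $r$, with $r/p\to\varrho\in(0,1)$, and take
$$\boldsymbol\Lambda=\frac{(p/r)\boldsymbol\Pi_r+\tau\mathbf I_p}{1+\tau},\qquad \tau\ge0 .$$
Each class is then a uniformly random $r$-dimensional subspace, observed with noise-to-signal ratio $\tau$. In the limit $v=(1/\varrho-1)/(1+\tau)^2$, so that
$$\gamma^*=\min\Big\{2,\ 1+\frac{\varrho(1+\tau)^2}{1-\varrho}\Big\}.$$

Without noise this is the Gaussian form of the fully random model of [4], and $\gamma^*=\min\{2,1/(1-\varrho)\}$. In terms of the mean class size $m=n/k$, the threshold of Theorems 2 and 3 becomes
$$\frac{\log m}{\log n}=\min\Big\{\frac rp,\ \frac12\Big\}.$$
For $r<p/2$, a logarithmic condition of the type found in [4] is therefore necessary for estimators in $\mathcal V_D$, and its sharp constant is $1$. Theorem 2 does not require $m>r$. It also shows that $n^{1/2+\epsilon}$ points per class suffice for every fixed $\varrho<1$ and every fixed noise level.

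For instance, noiseless subspaces of dimension $p/4$ have $v=3$. The three thresholds are then as follows.

| Estimators | Threshold in $n$ |
|---|---|
| Unrestricted | $\approx2.48\,k\log k$ |
| Sums of functions of $c\log k$ samples | $k^{4/3+o(1)}$, attained by $\mathbf K_1\mathbf K_2$ |
| Polynomials of degree $c\log k$ | at least $k^{2-o(1)}$ |

## IV. PROOFS

Throughout, $\Gamma=\log^2k$, $\delta=e^{-\log^3k}$ and $w(\mathbf x,\mathbf y)=\mathbf x^{\mathsf T}\mathbf y/\sqrt p$. By Assumption 1, every fixed power of $\Gamma$ is $p^{o(1)}$.

### A. The law of one class

Let $P_j$ be the law of $j$ samples from one class, averaged over its covariance, and let $Q=P_1$. Call a family of vectors *regular* if
$$|\mathbf x_i^{\mathsf T}\mathbf x_l-p\,1\{i=l\}|\le\Gamma\sqrt p\quad\text{for all }i,l .$$
Gaussian tail bounds and the Hanson–Wright inequality give the following property.

**(R)** For any rotation $\mathbf C$ of $\boldsymbol\Lambda$, a regular family of at most $\Gamma$ vectors stays regular with probability at least $1-\delta$ when an independent $\mathcal N(0,\mathbf C)$ vector is added. By averaging, the same holds for a vector with law $Q$.

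**Lemma 1.** *For $j\le\Gamma$, uniformly on regular families,*
$$\frac{dP_j}{dQ^{\otimes j}}=(1+O(p^{-1/3}))\prod_{i<l}\ell(w_{il}),\qquad w_{il}=w(\mathbf x_i,\mathbf x_l).$$
*Moreover, the law of $(w_{il})_{i<l}$ under $P_j$, restricted to regular families, is at most twice that of independent $\mathcal N(0,s)$ variables.*

*Proof.* The Gram matrix has the law of $\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z$, where $\mathbf Z\in\mathbb R^{p\times j}$ is standard Gaussian. Let $\mathbf W=(\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z-p\mathbf I_j)/\sqrt p$ and $N=j(j+1)/2$. We claim that, for the Lebesgue measure associated with the Frobenius norm, $\mathbf W$ has density
$$(1+O(p^{-2/5}))\,(4\pi s)^{-N/2}e^{-\|\mathbf W\|_F^2/4s}\qquad\text{on }\|\mathbf W\|_F\le\Gamma^2. \tag{1}$$

Write $\lambda_1,\dots,\lambda_p$ for the entries of $\boldsymbol\Lambda$. The Laplace transform of $\mathbf W$ is
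$$\Phi(\mathbf B)=e^{-\sqrt p\operatorname{tr}\mathbf B}\prod_{u=1}^p\det(\mathbf I_j-2\lambda_u\mathbf B/\sqrt p)^{-1/2}.$$
For complex symmetric $\mathbf B$ with $\|\mathbf B\|_F\le2\Gamma^2$, Taylor expansion gives $\log\Phi(\mathbf B)=s\operatorname{tr}\mathbf B^2+O(\Gamma^6/\sqrt p)$. With $\mathbf B_0=\mathbf W/2s$, Fourier inversion expresses the density as
$$(2\pi)^{-N}\int\Phi(\mathbf B_0+\mathrm i\boldsymbol\Theta)\,e^{-\operatorname{tr}(\mathbf B_0+\mathrm i\boldsymbol\Theta)\mathbf W}\,d\boldsymbol\Theta .$$
On $\|\boldsymbol\Theta\|_F\le\Gamma^2$ the integrand is $\exp(-\|\mathbf W\|_F^2/4s-s\|\boldsymbol\Theta\|_F^2+O(\Gamma^6/\sqrt p))$. This region contributes (1).

For the other region, take real symmetric $\mathbf A,\mathbf H$ with $\frac12\mathbf I\preceq\mathbf A\preceq2\mathbf I$. Diagonalizing $\mathbf A^{-1/2}\mathbf H\mathbf A^{-1/2}$ shows that
$$|\det(\mathbf A-\mathrm i\mathbf H)|^2\ge(\det\mathbf A)^2(1+\|\mathbf H\|_F^2/4).$$
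At least $cp$ of the $\lambda_u$ exceed $1/2$. Hence
$$|\Phi(\mathbf B_0+\mathrm i\boldsymbol\Theta)|\le\Phi(\mathbf B_0)(1+c\|\boldsymbol\Theta\|_F^2/p)^{-cp}.$$
The last factor has integral at most $C^Ne^{-c\Gamma^4}$ over $\|\boldsymbol\Theta\|_F>\Gamma^2$, and $N\le\Gamma^2$. This proves (1), with a further relative error $e^{-c\Gamma^4}$. To absorb that error when $p$ is extremely large, cut the integral at $\|\boldsymbol\Theta\|_F=p^{1/40}$ instead of $\Gamma^2$. The Taylor error is then $O(p^{3/40-1/2})$ and the tail is $C^Ne^{-cp^{1/20}}$, which gives (1) as stated.

Integrating out the diagonal in (1) proves the second assertion. For the first, note that two laws invariant under left rotations have the same conditional law given the Gram matrix. The density of $P_j$ relative to the standard Gaussian law is thus the ratio of (1) to its version for $\boldsymbol\Lambda=\mathbf I_p$. Dividing by the $j$ corresponding one-point ratios cancels the diagonal terms. ∎

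**Lemma 2.** *Fix $1\le q<1+1/v$. For a regular family $\mathbf z_1,\dots,\mathbf z_u$ with $u\le\Gamma$,*
$$\int_{\rm reg}\prod_{i=1}^u\ell(w(\mathbf z_i,\mathbf y))^q\,Q(d\mathbf y)\le e^{Cu},$$
*where the integral is over those $\mathbf y$ that keep the family regular.*

*Proof.* Let $\boldsymbol\Pi$ project on the span of the $\mathbf z_i$. Under $Q$, the direction $\boldsymbol\omega=\mathbf y/\|\mathbf y\|$ is uniform. Regularity gives
$$\sum_iw(\mathbf z_i,\mathbf y)^2\le(1+o(1))\,p\|\boldsymbol\Pi\boldsymbol\omega\|^2 .$$
The variable $p\|\boldsymbol\Pi\boldsymbol\omega\|^2$ is the conditional mean of $\|\boldsymbol\Pi\mathbf g\|^2$ given the direction of a standard Gaussian vector $\mathbf g$. By Jensen's inequality, the integral is at most $(1-\theta)^{-u/2}$, where $\theta=qv/s+o(1)$ is bounded away from $1$. ∎

### B. Proof of Theorem 1

Let $m=n/k$ and
$$\kappa=\mathbb E\log\ell(\sqrt s\,g)=\tfrac12(v-\log(1+v)).$$
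Then $\kappa m/2=(\alpha/\alpha^*+o(1))\log k$. With probability tending to $1$, all classes have at most $Cm$ points and are regular.

*Lower bound.* The number of pairs within classes is $(1+o(1))nm/2$ in probability. Fix $\epsilon>0$. By Lemma 1 and Chernoff's bound, the sum of $\log\ell(w_{il})$ over these pairs is at most $(1+\epsilon)\kappa nm/2$ with probability tending to $1$. Indeed, the Gaussian failure probability $e^{-cnm}$ absorbs the comparison factor $2^k$.

On these events, the density of the data given the labels, relative to $Q^{\otimes n}$, is at most $2^ke^{(1+\epsilon)\kappa nm/2}$. If the data are drawn from $Q^{\otimes n}$ independently of the labels, a union bound over matchings and sets of correct points shows that accuracy $\theta$ has probability at most $(n+1)^k2^nk^{-\theta n}$. In the true model it therefore has probability at most
$$o(1)+\exp\big(n\log k\,[(1+\epsilon)\alpha/\alpha^*-\theta+o(1)]\big).$$
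This tends to zero when $\theta>(1+\epsilon)\alpha/\alpha^*$.

*Upper bound.* Let $\eta>0$ be small and $m_0=\lfloor(1-\sqrt\eta)m\rfloor$. Since $\alpha>\alpha^*$, we have $\kappa m_0/2\ge(1+c_1)\log k$, with $c_1>0$ independent of $\eta$. Let $\zeta>0$ be a constant to be chosen. *Accept* a set of $m_0$ points if it is regular and, for every partition of it,
$$\sum_{\text{pairs split by the partition}}(\log\ell(w_{il})-\kappa)\ge-\zeta m^2 .$$

A regular set contained in one class is rejected with probability at most $2m_0^{m_0}e^{-cm^2}$, by Lemma 1. There are at most $k2^{Cm}$ such sets, so all are accepted with probability tending to $1$.

Next consider a set whose largest intersection with a class has size $m_0-u$. It meets at most $u+1$ classes, and its partition by classes splits at least $m_0u/2$ pairs. On regular families, the density of $P_{m_0}$ relative to the actual law of the set is at least $\frac12\prod_{\rm split}\ell(w_{il})$. By Markov's inequality, the set is accepted with probability at most $2\exp(-\kappa m_0u/2+\zeta m^2)$.

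There are at most $k^{u+1}(Cm^2)^{m_0}$ such sets. The expected number of accepted ones is thus at most
$$\exp\big(\log k-c_1u\log k+\zeta m^2+O(m\log m)\big).$$
For $\zeta$ small, the sum over $u\ge\eta m_0$ tends to zero. Hence every accepted set has a *dominant* class containing a fraction $1-\eta$ of it.

Output a maximal disjoint family of accepted sets, with the remaining points as singletons. At most $\eta n$ points lie in a chosen set dominated by another class. By maximality, a class that dominates no chosen set has fewer than $m_0$ unused points. Such a class either has fewer than $(1-\sqrt\eta/2)m$ points, which happens for $o(k)$ classes, or has lost at least $\sqrt\eta\,m/2$ points, which happens for at most $2\sqrt\eta\,k$ classes. The accuracy is therefore $1-O(\sqrt\eta)-o(1)$. Let $\eta\to0$ slowly. ∎

### C. Proof of Theorem 2

By symmetry it suffices to study $M_{12}$. Put $\epsilon=\Gamma/\sqrt p$. Assumption 1 gives $J=o(\log k/\log\log k)$, so that $\chi=k^{o(1)}$ and $\sup|f_2|\le(2\Gamma)^{2J}=k^{o(1)}$.

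With probability at least $1-\delta$, for all classes $b$ and all $i,l\in\{1,2\}$,
$$\frac1p\mathbf x_i^{\mathsf T}\mathbf C_b\mathbf x_l=1\{i=l\}\big(1+v\,1\{a_i=b\}\big)+O(\epsilon). \tag{2}$$
For $i\neq l$ this is a Gaussian tail bound. For $i=l$ and $a_i=b$ it is the Hanson–Wright inequality. For $i=l$ and $a_i\ne b$, the vector $\mathbf O_b^{\mathsf T}\mathbf x_i$ has a uniform direction, and the same inequality applies.

Condition on the covariances and on $\mathbf x_1,\mathbf x_2,a_1,a_2$ satisfying (2). Then $M_{12}$ is a sum of $n-2$ independent copies of $f_1(U)f_2(V)$, where $U=w(\mathbf x_1,\mathbf y)$, $V=w(\mathbf x_2,\mathbf y)$, and $\mathbf y$ is drawn from a uniformly chosen class $b$.

Given $b$, the pair $(U,V)$ is Gaussian with covariance (2). Given also $U$, we have $V\sim\mathcal N(\beta U,1+d)$, with $\beta=O(\epsilon)$ and $d=v\,1\{a_2=b\}+O(\epsilon)$. The generating function of the Hermite polynomials gives
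$$\mathbb E[\mathrm{He}_{2J}(V)\mid U,b]=\sum_{u=0}^J\binom{2J}{2u}(2u-1)!!\,d^{\,u}(\beta U)^{2J-2u}.$$
On $|U|\le\Gamma$ we have $(\beta U)^2\le\epsilon$. The sum is then $\chi(1+O(J^2\epsilon))$ if $b=a_2$. Otherwise its absolute value is at most $\chi(C\epsilon)^J\le\chi n^{-2}$. The events $|U|>\Gamma$ and $|V|>\Gamma$ contribute $O(\delta)$ to all expectations.

Changing the variance of $U$ by $O(\epsilon)$ changes $\mathbb P(|U|>t)$ by a relative amount $O(\epsilon t^2)$. The conditional mean of $M_{12}$ is therefore
$$\frac{n-2}k\,\chi\,\big[(\pi_1-\pi_0)Y+O(p^{-1/3}\pi_1+n^{-1})\big].$$
By Bernstein's inequality, outside an event of probability $\delta$, the deviation from this mean is at most
$$k^{o(1)}\big(1+\sqrt{n\pi_0+n\pi_1/k}\big).$$

If $\gamma>2$, then $t=1$ and $\mu=k^{\gamma-1+o(1)}$, while the deviation is $k^{\gamma/2+o(1)}$. Otherwise $\gamma>1+1/v$. In that case $n\pi_0\le1$ and
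$$n\pi_1/k=k^{\gamma v/(1+v)-1+o(1)}\ge k^c .$$
In both cases $\pi_1\le C(\pi_1-\pi_0)$ and $\pi_1\ge n^{-1+c}$. We conclude that, with probability at least $1-2\delta$,
$$|M_{12}/\mu-Y|\le\rho:=C(p^{-1/3}+k^{-c}).$$
A union bound over pairs proves the first assertion.

For the second, take $F=(M_{12}/\mu)^u$ with $u=\lceil\log k/\log(1/\rho)\rceil=o(\log k)$. Then $F\in\mathcal V_{u+2}$ and $|F|\le k^{Cu}$. Hence
$$\mathbb E(F-Y)^2\le C(u\rho)^2/k+\rho^{2u}+k^{Cu}\delta=o(1/k).\qquad∎$$

### D. Proof of Theorem 3

Let $F\in\mathcal V_D$ with $\|F\|=1$ and $1\le D\le c\log k$. Since $\mathbb EY^2=1/k$, it suffices to prove
$$|\mathbb E[FY]|\le k^{-1/2-c'}\quad\text{for some }c'>0. \tag{3}$$
For part 1, fix $q$ with $\gamma<q<\gamma^*$. We call a quantity *negligible* if it is at most $k^{CD}\sqrt\delta$. Such a quantity remains smaller than every power of $1/k$ after multiplication by $k^{CD}$.

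A *pattern law* is the law of some samples given their labels. It is a product of laws $P_j$. Write $Q_i$ for integration of the variable $\mathbf x_i$ against $Q$. The Hoeffding decomposition relative to $Q$ is
$$F=\sum_{|B|\le D}F_B,\qquad F_B=\prod_{i\in B}(\mathrm{Id}-Q_i)\prod_{i\notin B}Q_i\,F .$$

**Step 1: a crude bound.**

**Lemma 3.** *Under every pattern law, $\|F_B\|\le k^{CD}$.*

*Proof.* By inclusion–exclusion, it suffices to bound $F^B=\prod_{i\notin B}Q_iF$ for $|B|\le D$. Fix the labels on $B$. Draw the other labels independently from a law $\pi$ on $\{1,\dots,k\}$, and put $\Psi_\pi=\mathbb E_\pi[F\mid\mathbf x_B]$. This is a polynomial of degree at most $D$ in $\pi$.

If $\max_a\pi_a\le(1+1/n)/k$, the modified model has density at most $ek^D$ relative to the true one, so $\|\Psi_\pi\|^2\le ek^D$. For arbitrary $\pi$, this applies to $(1-\tau)\,\mathrm{unif}+\tau\pi$ when $0\le\tau\le1/(nk)$. Lagrange extrapolation to $\tau=1$ gives $\|\Psi_\pi\|\le k^{CD}$ for every $\pi$.

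Now let $\pi$ be uniform on $u$ labels that are not used on $B$. Then $\Psi_\pi$ is a polynomial of degree at most $D$ in $1/u$. Its value at $1/u=0$ corresponds to distinct labels and equals $F^B$. Extrapolate from $u=1,\dots,D+1$. ∎

**Step 2: resampling within classes.**

Let $I=\{3,\dots,n\}$. For $i\in I$, let $\mathbf x_i'$ be a new sample from the class of $\mathbf x_i$, and define
$$\Delta_i\phi=\frac{\phi(\mathbf x_i)-\phi(\mathbf x_i')}{\sqrt2},\qquad \Delta_S=\prod_{i\in S}\Delta_i\quad(S\subset I).$$
Put $\xi_S=(\mathbf x_1,\mathbf x_2,\mathbf x_S,\mathbf x_S')$ and
$$\psi_S=\mathbb E[\Delta_SF\mid\xi_S,a_1,a_2,a_S].$$

Given all labels, all covariances and $\mathbf x_1,\mathbf x_2$, the other samples are independent. Let $F=\sum_SF^{=S}$ be the corresponding orthogonal Efron–Stein decomposition [18]. Then $\psi_S$ is a conditional expectation of $\Delta_SF^{=S}$, and $\|\Delta_SF^{=S}\|=\|F^{=S}\|$. Therefore
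$$\sum_{S\subset I}\|\psi_S\|^2\le1. \tag{4}$$

For $|S|\le D$, choose an ordered set $\mathcal R$ of $D+2$ labels that contains $a_1,a_2,a_S$ and depends only on them. Write $N_b=\mathcal N(0,\mathbf C_b)$. Given the covariances, every remaining sample has law
$$\frac1k\sum_{b=1}^kN_b=\widetilde P+\frac1k\sum_{b\in\mathcal R}(N_b-Q),\qquad \widetilde P=\frac1k\sum_{b\notin\mathcal R}N_b+\frac{D+2}k\,Q. \tag{5}$$
Given $a_1,a_2,a_S$, the random probability measure $\widetilde P$ is independent of $\xi_S$ and of the covariances indexed by $\mathcal R$. Its distribution does not depend on $\mathcal R$. We may thus define deterministic functions
$$G_T(\mathbf x_1,\mathbf x_2,\mathbf x_T)=\mathbb E\int\prod_{i\in T}(\mathrm{Id}-Q_i)F\;d\widetilde P^{\otimes(I\setminus T)},\qquad T\subset I .$$

The function $G_T$ vanishes for $|T|>D$, and $Q_iG_T=0$ for $i\in T$. It is a sum of at most $(n+1)^D$ partial averages of the $F_B$ under mixtures of pattern laws. By Lemma 3, $\|G_T\|\le k^{CD}$ under every pattern law.

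Expanding (5) at each remaining sample gives the exact identity
$$\psi_S=\Delta_SG_S+\sum_{\emptyset\ne A\subset I\setminus S}k^{-|A|}\sum_{\mathbf b\in\mathcal R^A}\mathbb E_{\mathbf b}[\Delta_SG_{S\cup A}\mid\xi_S]. \tag{6}$$
Here $\mathbb E_{\mathbf b}$ keeps the labels $a_1,a_2,a_S$ and gives the labels $\mathbf b$ to the samples in $A$.

**Step 3: the correction terms are small.**

Let $h_T=\|1_{\rm reg}(\xi_T)\,\Delta_TG_T\|$, computed in the true model.

**Lemma 4.** *Let $|A|=j\ge1$ and $|S\cup A|\le D$. Let $\mathbf b$ be any function of $a_1,a_2,a_S$. Then*
$$\big\|1_{\rm reg}(\xi_S)\,\mathbb E_{\mathbf b}[\Delta_SG_{S\cup A}\mid\xi_S]\big\|\le(e^{CD}k^{2-q})^{j/2}\,h_{S\cup A}+\text{negligible}.$$

*Proof.* Fix the labels $a_1,a_2,a_S$ and a regular $\xi=\xi_S$. Write $\mathbf y=\mathbf x_A$ and $\phi(\mathbf y)=\Delta_SG_{S\cup A}$. By (R), the family $(\xi,\mathbf y)$ is irregular with conditional probability at most $j\delta$. By the Cauchy–Schwarz inequality and the crude bound on $G_{S\cup A}$, that event makes a negligible contribution.

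On regular families, let $L(\mathbf y)$ be the conditional density of $\mathbf y$ relative to $Q^{\otimes j}$. By Lemma 1, it is $1+o(1)$ times a product of factors $\ell$. There is one factor for each pair in a common class with at least one member in $\mathbf y$. Integrating the members of $\mathbf y$ one at a time with Lemma 2 gives
$$\int_{\rm reg}L^q\,dQ^{\otimes j}\le e^{CDj}.$$
For $x\ge0$ and $K\ge1$ we have $x^2/(1+x/K)\le K^{2-q}x^q$. Taking $K=k^j$ and using the Cauchy–Schwarz inequality, we obtain
$$\Big(\int_{\rm reg}\phi L\,dQ^{\otimes j}\Big)^2\le(e^{CD}k^{2-q})^j\int_{\rm reg}\phi^2\,(1+k^{-j}L)\,dQ^{\otimes j}. \tag{7}$$

The two measures on the right both occur in the true model. The measure $Q^{\otimes j}$ is the law of $\mathbf y$ when its labels are new and distinct, an event of probability at least $1/2$. The measure $L\,Q^{\otimes j}$ corresponds to the labels $\mathbf b$, an event of probability exactly $k^{-j}$. After averaging over $\xi$ and the labels, the last integral in (7) is thus at most
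$$3\,\mathbb E[1_{\rm reg}(\xi,\mathbf y)\,\phi(\mathbf y)^2],$$
with the expectation taken in the true model.

It remains to compare this with $h_{S\cup A}^2$. Since $\phi$ is centered under $Q$ in each member of $\mathbf y$,
$$\phi(\mathbf y)=2^{j/2}\int\Delta_A\phi(\mathbf y,\mathbf y')\,Q^{\otimes j}(d\mathbf y').$$
By (R) and the crude bound, we may restrict this integral to regular $(\xi,\mathbf y,\mathbf y')$ at a negligible cost. On that set, for any labels, Lemma 1 and the inequality $\ell\ge s^{-1/2}$ show that the true conditional density of the resampled points $\mathbf y'$ is at least $e^{-CDj}$. Jensen's inequality now gives
$$\mathbb E[1_{\rm reg}\,\phi^2]\le e^{CDj}h_{S\cup A}^2+k^{CD}\delta .$$
Substituting in (7) proves the lemma. ∎

**Step 4: conclusion of part 1.**

Put
$$H_u^2=\sum_{|T|=u}h_T^2,\qquad H=\max_{u\le D}H_u,\qquad r_S=\|1_{\rm reg}(\xi_S)(\psi_S-\Delta_SG_S)\| .$$
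There are $(D+2)^{|A|}$ choices of $\mathbf b$ in (6). Lemma 4 therefore gives
$$r_S\le\sum_{A\neq\emptyset}(e^{CD}k^{-q})^{|A|/2}h_{S\cup A}+\text{negligible}.$$
For $u+j\le D$, the Cauchy–Schwarz inequality yields
$$\sum_{|S|=u}\Big(\sum_{|A|=j}h_{S\cup A}\Big)^2\le n^j\binom{u+j}jH_{u+j}^2\le(nD)^jH^2 .$$

Set $\eta^2=nDe^{CD}k^{-q}$. Since $\gamma<q$, we can choose the constant in $D\le c\log k$ so that $\eta\le k^{-c'}$. Then
$$\Big(\sum_{|S|=u}r_S^2\Big)^{1/2}\le2\eta H+\text{negligible}.$$
Together with (4), this gives $H\le1+2\eta H+o(1)$. Hence $H\le2$ and $r_\emptyset\le5\eta$.

Finally, $\mathbb E[FY]=\mathbb E[\psi_\emptyset Y]$. Irregular pairs $(\mathbf x_1,\mathbf x_2)$ contribute at most $\sqrt{2\delta}$. On regular pairs, replacing $\psi_\emptyset$ by $G_\emptyset$ costs at most $k^{-1/2}r_\emptyset$. With $L=dP_2/dQ^{\otimes2}$, the true law of a regular pair has density $1-1/k+L/k$. The argument for (7) thus gives
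$$|\mathbb E[1_{\rm reg}G_\emptyset Y]|=\frac1k\Big|\int_{\rm reg}G_\emptyset L\,dQ^{\otimes2}\Big|\le Ck^{-q/2}h_\emptyset. \tag{8}$$
Since $q>1$ and $h_\emptyset\le2$, this proves (3).

**Step 5: polynomials.**

We use two standard inequalities for polynomials of degree at most $D$. On a sphere of any dimension, $\|\phi\|_u\le(u-1)^{D/2}\|\phi\|_2$ for $u\ge2$ [19]. Under a Gaussian measure, $\|\phi\|_u\le C_u^D\|\phi\|_1$ for $u\ge1$ [20, Ch. 5].

Under $Q$, the direction of $\mathbf y$ is uniform and independent of $\|\mathbf y\|^2$, which has the law of $\mathbf g^{\mathsf T}\boldsymbol\Lambda\mathbf g$. The mean of $\phi^2$ over directions is a polynomial of degree at most $2D$ in $\mathbf g$. The two inequalities therefore give $\|\phi\|_{L^u(Q)}\le e^{CD}\|\phi\|_{L^2(Q)}$ for fixed $u\ge2$. By Minkowski's inequality, the same holds on $Q^{\otimes j}$ with the constant $e^{CDj}$.

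If $F$ is a polynomial of degree at most $D$, so are the $G_T$ and the function $\phi$ in Lemma 4. The case $u=4$ and (R) show that regular families carry at least half of $\int\phi^2dQ^{\otimes j}$. Hölder's inequality, with any fixed $q\in(1,\gamma^*)$, then replaces (7) by
$$\Big(\int_{\rm reg}\phi L\,dQ^{\otimes j}\Big)^2\le e^{CDj}\int_{\rm reg}\phi^2\,dQ^{\otimes j}.$$
So Lemma 4 holds without the factor $k^{2-q}$, and the right side of (8) becomes $e^{CD}h_\emptyset/k$. Step 4 now applies with $\eta^2=nDe^{CD}k^{-2}$, which proves part 2. ∎

## V. CONCLUDING REMARKS

The phase transition that is absent for two classes with independent random covariances returns when the number of classes grows. Under Assumptions 1 and 2, the statistical threshold and the low-degree exponent depend on the spectrum only through its variance. Inner product kernels attain the optimal exponent among sums of functions of $c\log k$ samples, although polynomial kernels of small degree do not when $v>1$.

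Theorem 3 concerns these classes of estimators. It is evidence of computational hardness, but not a lower bound for all polynomial-time algorithms. We have not determined the behavior at the critical exponent, nor whether partial recovery is possible below $\alpha^*$. Dimensions of order $\log k$, where Lemma 1 no longer applies and the whole spectrum may matter, are also left open.
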